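\documentclass[reprint,twocolumn,aps,pre]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bP}{\boldsymbol{\mathrm{P}}}
\newcommand{\bE}{\boldsymbol{\mathrm{E}}}
\newcommand{\bA}{\boldsymbol{\mathrm{A}}}
\newcommand{\bD}{\boldsymbol{\mathrm{D}}}
\newcommand{\bg}{\boldsymbol{\mathrm{g}}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bOne}{\boldsymbol{1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\dav}{\overline{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fa}{\lfloor a\rfloor}

\begin{document}
\title{Hubs, leaves and brooms: the critical load of Erd\H{o}s--R\'enyi queuing networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barankai, Fekete and Vattay \cite{BFV} argued that the degrees determine the critical load of a random walk queuing network only when the network is sufficiently dense. In this paper we ask how dense it has to be, and which node jams first when it is not. We answer both questions, as $N\to\infty$, for the giant component of the Erd\H{o}s--R\'enyi graph with $N$ nodes and mean degree $z$, under homogeneous loading and a fixed absorption probability $\mu$. For $z=(\ln N)/a$ we compute the limit of the critical load for every $a>0$. There are three phases, in which the bottleneck is a hub, a smaller hub carrying leaves, or a node of bounded degree at the head of a pendant broom. The degree formula is asymptotically exact in the first phase, its first order correction in the first two, and no fixed order in the third. For $z=o(\ln N)$ and bounded away from the percolation point, the critical load is asymptotic to $\mu(2-\mu)(z+\ln\ln N)/[(1-\mu)\ln N]$, and almost all neighbors of the bottleneck are leaves. We also find the exponential order of the order parameter above the transition. The same formulas give the largest PageRank in the giant component.
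\end{abstract}
\maketitle

\section{Introduction}

A network of queues can carry only a limited amount of traffic. When the injection rate passes a critical value, some node receives particles faster than it can forward them, and its queue grows without bound \cite{Ohira,Arenas}. The critical value is set by the single most loaded node. It is therefore an extreme value statistic of the graph, and it may be governed by structures that a typical node never sees.

Random walk routing is the setting in which this dependence is best understood. For walks that end at prescribed destinations, the mean load of a node is linear in its degree \cite{Narayan}. For walks that are absorbed with a fixed probability at each step, De Martino \emph{et al} \cite{DeMartinoA,DeMartinoB} obtained a critical load that involves only the ratio of the maximal to the average degree. Barankai, Fekete and Vattay \cite{BFV} identified this formula as the zeroth order of a spectral expansion and computed the next order. From numerical evidence they concluded that the error follows the second largest absolute eigenvalue of the walk and decreases with the edge density.

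Up to normalization, the loads in this model are the PageRank scores of the undirected graph. The authors of \cite{Avrachenkov} proved that on Erd\H{o}s--R\'enyi (ER) graphs the degree approximation holds at every node if the mean degree is much larger than $\ln N$. For sparse graphs, the score of a typical node is determined by the local limit \cite{Garavaglia}, and the graph-normalized score never exceeds the degree \cite{Henning}. Maximal scores have been studied in directed configuration models \cite{Cai}. We know of no determination of the maximum in undirected ER graphs of logarithmic or smaller mean degree.

More is known about extreme eigenvalues at these densities. Nodes of large degree produce the outliers of the adjacency matrix \cite{Alt}, adjacent nodes of small degree produce those of the transition matrix \cite{Hoffman}, and pendant paths determine the gap of the Laplacian \cite{Ducatez}. We borrow from the last two works the strategy of isolating the clusters of low degree nodes and counting them by moment methods.

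The aim of our paper is to determine the critical load and the bottleneck of large ER networks, and to deduce the density at which the formulas of \cite{DeMartinoB,BFV} stop being valid. The answer comes from a competition between two rare events. A node can collect traffic by having many neighbors. It can also collect traffic by having neighbors that are leaves, which send it everything they forward and so return its own particles to it. Below a density of order $\ln N$, with an explicit constant depending on the absorption level, the second mechanism wins. The network then jams at a node whose degree may be far \emph{below} the average.

We define the model in Sec.~\ref{sec:model} and derive bounds that hold on every graph in Sec.~\ref{sec:general}. The main results are stated in Sec.~\ref{sec:random}. In Sec.~\ref{sec:discussion} we describe the phases and compare them with the spectral expansion, and Sec.~\ref{sec:conclusion} summarizes the work. The longer proofs are given in the Appendices.

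\section{The model}
\label{sec:model}

Consider a connected simple graph with node set $V$, $|V|\ge2$, adjacency matrix $\bA$, degree vector $\bd$ and degree matrix $\bD$. Its average and maximal degrees are $\dav$ and $\dmax$. In each time step a particle enters at each node with probability $p$, and each non-empty queue releases one particle. The released particle is absorbed with probability $\mu\in(0,1)$, and otherwise moves to a uniformly chosen neighbor. Throughout,
\begin{equation}
 c=1-\mu,\qquad \kappa=\frac{c}{1-c^2},\qquad \bP=c\bA\bD^{-1}.
\end{equation}

As in \cite{BFV}, we work with the balance equations for the departure rates $\xi_i$,
\begin{equation}
 \xi_i=\min\{1,\;p+(\bP\bxi)_i\}.
 \label{eq:balance}
\end{equation}
These are the traffic equations of Goodman and Massey \cite{Goodman}. Their solution is unique, because the right hand side is a contraction in the $\ell^1$ norm. Queue $i$ grows at the rate $\sigma_i=p+(\bP\bxi)_i-\xi_i\ge0$, and the order parameter is
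\begin{equation}
 \eta=\frac{1}{p|V|}\sum_i\sigma_i .
\end{equation}

Let $\bE$ be the identity matrix and $\bg=(\bE-\bP)^{-1}$. The entry $g_{ij}$ is the expected number of visits to $i$ by a particle born at $j$. We call $x_i=\sum_jg_{ij}$ the \emph{load} of node $i$; the PageRank of $i$ with damping factor $c$ is $\mu x_i/|V|$. In the free phase $\bxi=p\bx$, so the critical load is
\begin{equation}
 p_c=1/\max_i x_i .
\end{equation}
A node attaining the maximum is a \emph{bottleneck}.

Truncating the expansion of \cite{BFV} for non-bipartite graphs at order $R$ gives
\begin{equation}
 \bx^{(R)}=\sum_{t=0}^{R}\bP^t\bOne+\frac{c^{R+1}}{\mu}\frac{\bd}{\dav},
 \qquad p_c^{(R)}=\frac{1}{\max_i x_i^{(R)}} .
 \label{eq:trunc}
\end{equation}
The case $R=0$ is the \emph{degree formula} of De Martino \emph{et al}, $1/p_c^{(0)}=1+c\dmax/(\mu\dav)$. The case $R=1$ is the main formula of \cite{BFV}.

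\section{Bottlenecks in arbitrary networks}
\label{sec:general}

Fix a node $o$, and let $h_j$ be the probability that a particle born at $j$ ever visits $o$. Then $h_o=1$, and $h_j=(c/d_j)\sum_{i\sim j}h_i$ for $j\ne o$. By the Markov property,
\begin{equation}
 g_{oj}=g_{oo}h_j,\qquad \frac1{g_{oo}}=1-\frac{c}{d_o}\sum_{j\sim o}h_j .
 \label{eq:hit}
\end{equation}
A \emph{leaf of $o$} is a neighbor of $o$ of degree one. From any other node $j\ne o$, a surviving particle steps to $o$ with probability at most $1/2$. Hence
\begin{equation}
\begin{aligned}
 h_j&=c &&\text{if $j$ is a leaf of $o$},\\
 h_j&\le c(1-\mu/2) &&\text{for all other $j\ne o$}.
\end{aligned}
\label{eq:leaf}
\end{equation}
Together with $\bg=\bE+\bg\bP$, this gives
\begin{equation}
 g_{oo}\le\frac{\kappa}{c},\quad g_{oj}\le\kappa\ \ (j\ne o),\quad
 g_{oj}-\delta_{oj}\le\frac{x_o}{d_j}.
 \label{eq:gbounds}
\end{equation}
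Since $\bP\bd=c\bd$, and $(\bP^t)_{oj}=0$ when the distance from $o$ to $j$ exceeds $t$, we also have
\begin{equation}
 \sum_j g_{oj}d_j=\frac{d_o}{\mu},\qquad
 \sum_{\mathrm{dist}(o,j)>r}g_{oj}d_j\le\frac{c^rd_o}{\mu}.
 \label{eq:sumrule}
\end{equation}

The first relation implies $x_o\le d_o/\mu$, which is the bound of \cite{Henning}. We need a version that recognizes leaves. Write the relation as $d_o/\mu=g_{oo}\sum_{\{i,j\}}(h_i+h_j)$, with the sum taken over edges. For each $j\ne o$ choose a neighbor $j'$ at which $h$ is largest. Then $h_{j'}\ge h_j/c>h_j$, so the edges $\{j,j'\}$ are distinct. Let $f_o$ be the number of neighbors of $o$ that are not leaves. For each of them, $h_{j'}=1\ge h_j/c+\mu/2$. Keeping only the chosen edges, we obtain $d_o/\mu\ge(1+1/c)(x_o-g_{oo})+\mu f_o/2$, that is
\begin{equation}
 x_o\le g_{oo}+\kappa\left(d_o-\mu^2f_o/2\right).
 \label{eq:degree}
\end{equation}

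Next we ask which small tree concentrates the most traffic on one node. For $o\in S\subset V$, let $\bP_S$ be the principal submatrix of $\bP$ on $S$, and put $x_o^S=[(\bE-\bP_S)^{-1}\bOne]_o$. This counts the visits made by particles born in $S$ before they leave $S$, so $x_o^S\le x_o$.

Take a path $v_0,\dots,v_\ell$, $\ell\ge1$, and $k\ge0$ leaves of $v_0$. The $k+\ell$ nodes other than $v_\ell$ form a \emph{$(k,\ell)$-broom} with \emph{head} $v_0$ if they have no further edges in the graph. With $\cosh\theta=1/c$ and $s_t=\sinh[(\ell-t)\theta]/\sinh(\ell\theta)$, define
\begin{equation}
\begin{aligned}
 B(k,\ell)&=\frac{ck+\sum_{t=0}^{\ell-1}s_t}{1-c\,(ck+s_1)/(k+1)},\\
 B_m&=\max_{1\le\ell\le m}B(m-\ell,\ell),\qquad B_0=0 .
\end{aligned}
\label{eq:broom}
\end{equation}
Since $s_1\le c$, the function $B(k,\ell)$ increases strictly with $k$, and so $B_m$ increases strictly with $m$. Moreover $B_1=1$, and $B(k,1)/k\to\kappa$ as $k\to\infty$. The following lemma is proved in Appendix~\ref{app:broom}.

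\begin{lemma}
\label{lem:broom}
Let $S\ne V$ induce a tree on $m$ nodes, and let $o\in S$. Then $x_o^S\le B_m$. If $S$ is a $(k,\ell)$-broom with head $o$, then $x_o^S=B(k,\ell)$. If $m\ge2$ and $S$ is not a broom with head $o$, then $B_m-x_o^S$ is at least a positive constant depending only on $m$ and $\mu$.
\end{lemma}

Finally, the loads of the free phase also control the congested phase. We have $\bxi=p\bx-\bg\bsigma$. If $\sigma_i>0$, then $\xi_i=1$ and $px_i-1=(\bg\bsigma)_i\ge\sigma_i$. At every node $px_i-1\le(\bg\bsigma)_i$, and the columns of $\bg$ sum to $1/\mu$. Therefore
\begin{equation}
 \mu\sum_i(px_i-1)_+\le p|V|\,\eta\le\sum_i(px_i-1)_+ .
 \label{eq:sandwich}
\end{equation}

\section{Critical traffic load in random networks}
\label{sec:random}

From now on the network is the largest component $\cC$ of the ER graph with $N$ nodes and edge probability $z/N$. The absorption level is fixed and $N\to\infty$. We write whp for ``with probability tending to one'', and limits of random quantities are in probability. If $z\ge z_0>1$, then whp $\cC$ is the only component of linear size. If $z\to\infty$, then also $|\cC|/N\to1$ and $\dav/z\to1$ \cite{Bollobas}.

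When $z/\ln N\to\infty$, whp all degrees are $(1+o(1))z$, and Eq.~(\ref{eq:sumrule}) gives $p_c\to\mu$. We therefore consider $z=O(\ln N)$.

\subsection{Logarithmic densities}

Let $z=(\ln N)/a$. The result can be anticipated by a simple accounting. A local structure of probability $e^{-zu}$ has \emph{cost} $u$, and among $N=e^{az}$ nodes one finds structures of cost up to $a$. A node of degree $o(z)$ costs $1$. A node of degree at least $yz$ costs
\begin{equation}
 I(y)=y\ln y-y+1\qquad(y\ge1),
\end{equation}
and we set $I(y)=0$ for $y<1$. Let $Y:[0,\infty)\to[1,\infty)$ be the inverse function of $I$. One can spend $k$ units on leaves and the rest on the degree of the node that carries them. This produces the load
\begin{equation}
 H_k(a)=1+ck+\frac{c}{\mu}\,Y(a-k).
\end{equation}
Alternatively, one can spend everything on a broom. In Appendix~\ref{app:log} we prove that nothing does better.

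\begin{theorem}
\label{thm:log}
Fix $a>0$, let $z=(\ln N)/a$, and let $H(a)$ be the maximum of $H_k(a)$ over the integers $0\le k<a$. Then
\begin{equation}
 \frac1{p_c}\to X(a)=\max\{H(a),\,B_{\fa}\}.
 \label{eq:main}
\end{equation}

(i) If $X(a)$ is attained only by a single $H_k(a)$, then whp every bottleneck has degree $(Y(a-k)+o(1))z$ and exactly $k$ leaves. If $B_{\fa}>H(a)$, then whp every bottleneck is the head of a broom with $\fa$ nodes.

(ii) The degree formula satisfies $1/p_c^{(0)}\to H_0(a)$. For fixed $R\ge1$, $p_c^{(R)}/p_c\to1$ if $B_{\fa}\le H(a)$. Otherwise this ratio whp exceeds a constant greater than one.

(iii) Fix $p>1/X(a)$ such that $1/p$ is none of the $B_m$. Then whp $\eta=N^{-\Phi(p)/a+o(1)}$, where $\Phi(p)$ is the smallest of the numbers
\begin{equation}
\begin{aligned}
 &k+I\Big(\frac{\mu}{c}\Big[\frac1p-1-ck\Big]\Big),\quad k=0,1,\dots,\\
 &\min\{m:\ B_m>1/p\}.
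\end{aligned}
\label{eq:Phi}
\end{equation}
\end{theorem}

\subsection{Low densities}

For $z=o(\ln N)$ the relevant structures grow with $N$. A node has $k\gg1$ leaves with probability about $e^{-k(z+\ln k)}$, so the largest number of leaves at a node is about
\begin{equation}
 K=\frac{\ln N}{z+\ln\ln N}.
\end{equation}
Each leaf contributes the maximal amount $\kappa$ if the node has few other neighbors. Appendix~\ref{app:low} shows that such nodes are the bottlenecks.

\begin{theorem}
\label{thm:low}
Fix $z_0>1$ and let $z_0\le z=o(\ln N)$. Then whp
\begin{equation}
 p_c=(1+o(1))\,\frac{\mu(2-\mu)}{1-\mu}\,\frac{z+\ln\ln N}{\ln N}.
 \label{eq:low}
\end{equation}

(i) Whp every node of load $(1+o(1))\kappa K$, and so every bottleneck, has degree $(1+o(1))K$, and all but $o(K)$ of its neighbors are leaves.

(ii) If $p=p(N)\to0$ and $\liminf\kappa Kp>1$, then whp
\begin{equation}
 \ln\eta=-(1+o(1))\,\frac{z+\ln(1/p)}{\kappa p}.
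 \label{eq:etalow}
\end{equation}
\end{theorem}

In particular, for $\sqrt{\ln N}\ll z\ll\ln N$ the degree of the bottleneck is a vanishing fraction of the average degree.

\section{Discussion}
\label{sec:discussion}

\subsection{The three phases}

Since $Y$ is concave, $H_k(a)$ is concave in $k$, and $H_0$ is the largest of the $H_k$ exactly when it is not beaten by $H_1$. Theorem~\ref{thm:log} thus gives a precise meaning to ``dense enough''. At $z=(\ln N)/a$, the degree formula is asymptotically exact if and only if $a\le1$, or
\begin{equation}
 Y(a)-Y(a-1)\ge\mu\quad\text{and}\quad B_{\fa}\le1+\frac c\mu Y(a).
 \label{eq:criterion}
\end{equation}
We call this the hub phase. The region $B_{\fa}>H(a)$ is the broom phase. In the remaining region the bottleneck is a hub with leaves, except possibly where there is a tie with a broom. There the first order formula of \cite{BFV} is asymptotically exact and the degree formula is not. Table~\ref{tab:phases} shows that all three phases occur.

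\begin{table}[t]
\caption{The candidates for $\lim 1/p_c$ at $\mu=1/2$, evaluated from the formulas.}
\label{tab:phases}
\begin{ruledtabular}
\begin{tabular}{rrrrl}
$a$ & $H_0(a)$ & $H(a)$ & $B_{\fa}$ & bottleneck\\ \hline
3 & 5.32 & 5.32 & 2.40 & hub\\
16 & 11.84 & 12.19 & 11.10 & hub with 8 leaves\\
40 & 20.69 & 24.19 & 27.11 & head of a broom\\
\end{tabular}
\end{ruledtabular}
\end{table}

The broom phase is reached at every absorption level. Indeed, $y/\mu\le I(y)+e^{1/\mu}-1$ gives $H(a)\le ca+O(1)$, while $B_{\fa}\ge(\kappa-o(1))a$ as $a\to\infty$, and $\kappa>c$. A particle leaving a hub almost never comes back, so a leaf of a hub is worth only $c$. In a large broom the particles bounce between the head and the leaves, and a leaf is worth $c+c^3+\dots=\kappa$. Within the broom phase the limiting critical load is a step function of $a$, with jumps at the integers.

\subsection{Low absorption levels}

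Let $a_*(\mu)$ be the infimum of the values of $a$ outside the hub phase, and let $\mu\to0$ after $N\to\infty$. For $1<a\le\mu^{-1/2}$ and small $\mu$ we have $Y(a)-Y(a-1)\ge1/\ln Y(a)>\mu$, so only brooms compete with the hub.

We have $\theta^2\sim2\mu$ and $1-cs_1=\tanh\theta\coth(\ell\theta)$. Hence, for $m=k+\ell$ with $\mu m^2$ small,
\begin{equation}
 B(k,\ell)=\ell(k+1)\Big(k+\frac{\ell+1}{2}\Big)\left[1+O(\mu m^2)\right].
\end{equation}
For $1\ll m\ll\mu^{-1/2}$ the optimum has $\ell\sim(1-1/\sqrt3)m$, and $B_m\sim m^3/(3\sqrt3)$. Comparing this with $H_0(a)\sim a/(\mu\ln a)$ gives
\begin{equation}
 a_*(\mu)\sim\left(\frac{6\sqrt3}{\mu\ln(1/\mu)}\right)^{1/2},
\end{equation}
which lies in the range where the expansion is valid. At low absorption the degree formula therefore survives far below the connectivity threshold $a=1$.

\subsection{The error of the spectral expansion}

Let $\lambda$ be the second largest absolute eigenvalue of $\bA\bD^{-1}$ on $\cC$. Theorems 1.1 and 1.2 of \cite{Hoffman} imply that whp $\lambda=O(z^{-1/2})$ if $a<2$, and $\lambda\ge1/2$ if $a\ge2$. This threshold differs from (\ref{eq:criterion}) in both directions. At $\mu=0.95$ and $a=1.9$ we have $Y(a)-Y(a-1)\approx0.90<\mu$, so the degree formula fails although $\lambda\to0$. At $\mu=1/2$ and $a=3$ it is asymptotically exact although $\lambda\ge1/2$.

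Nor does the error always decrease with the density. For fixed $z>1$ we have $\dmax\sim K$ (Appendix~\ref{app:low}), and Theorem~\ref{thm:low} gives
\begin{equation}
 \frac{p_c^{(0)}}{p_c}=(1+o(1))\,\frac{\dav}{2-\mu}.
 \label{eq:ratio}
\end{equation}
In the large graph limit the degree formula overestimates the capacity by a factor proportional to the average degree.

If $z\to\infty$ and $z=o(\ln N)$, then whp $\dmax=o(zK)$ (Appendix~\ref{app:low}), so $p_c^{(0)}/p_c\to\infty$. No fixed order is asymptotically exact in this range. The last term of $\bx^{(R)}$ is $o(K)$, so a node with $x_o^{(R)}\sim\kappa K$ would have $x_o\sim\kappa K$. By Theorem~\ref{thm:low}(i), the omitted term $(\bP^{2R+1}\bOne)_o$ would then be at least $(c^{2R+1}-o(1))K$, a contradiction.

These statements do not conflict with the computations in \cite{BFV}. The series at fixed density there has $z=49$, for which $a<1$ as long as $N<e^{49}$.

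Our estimates also settle when the degree approximation holds at \emph{every} node, for $z$ of order $\ln N$. Let $d_{\min}$ be the minimal degree in $\cC$. The sum in Eq.~(\ref{eq:local}) below has a bounded number of non-negative terms. By (\ref{eq:gbounds}) it is $O(1/d_{\min})$, and at a neighbor of a node of minimal degree it is at least $c/d_{\min}-o(1)$. Thus $\max_i|x_i/x_i^{(0)}-1|\to0$ if and only if $d_{\min}\to\infty$. By the classical results on small degrees \cite{Bollobas}, this means
\begin{equation}
 (z-\ln N)/\ln\ln N\to\infty .
\end{equation}
For uniform loading, this sharp condition replaces the sufficient condition $z\gg\ln N$ of \cite{Avrachenkov}.

\section{Conclusion}
\label{sec:conclusion}

We determined the critical load of large supercritical ER queuing networks at fixed absorption, together with the node that jams first and the exponential order of the order parameter. The degree formula holds down to a constant multiple of the connectivity threshold, given by (\ref{eq:criterion}). At sufficiently lower densities the capacity of the whole network is set by a pendant structure, and no longer by the largest degree alone.

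The results are asymptotic. The structures responsible for them are rare, and we have not estimated the rate of convergence, which we expect to be slow. It remains to be seen what happens when $\mu$ tends to zero together with $1/N$, and which structures take over when the leaves are removed from the network.

\appendix

\section{}
\label{app:broom}

We prove Lemma~\ref{lem:broom}. Here $h_j$ denotes the probability of reaching $o$ without leaving $S$, so $h_j=0$ outside $S$. Equation~(\ref{eq:hit}) holds for the restricted walk, and so do the upper bounds in (\ref{eq:leaf}). Thus
\begin{equation}
 x_o^S=\frac{\sum_{j\in S}h_j}{1-(c/d_o)\sum_{j\sim o}h_j}.
 \label{eq:xS}
\end{equation}
Let $o=v_0,\dots,v_\ell$ be a shortest path from $o$ to the complement of $S$, and put $k=m-\ell$.

Let $0<t<\ell$. Since $S$ induces a tree, a particle at a neighbor $j$ of $v_t$ off the path must pass $v_t$ to reach $o$ within $S$. Hence $h_j\le h_{v_t}$, and
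\begin{equation}
 [2+\mu(d_{v_t}-2)]\,h_{v_t}\le c\,(h_{v_{t-1}}+h_{v_{t+1}}).
 \label{eq:handle}
\end{equation}
The numbers $s_t$ satisfy $2s_t=c(s_{t-1}+s_{t+1})$, $s_0=1$ and $s_\ell=0$. Because $c<1$, the difference $h_{v_t}-s_t$ cannot have a positive maximum. So $h_{v_t}\le s_t$.

The $k$ nodes of $S$ off the path have $h_j\le c$. If $k'$ of them are adjacent to $o$, the average of $h$ over the neighbors of $o$ is at most
\begin{equation}
 \frac{ck'+s_1}{k'+1}\le\frac{ck+s_1}{k+1},
\end{equation}
since $s_1\le c$. Equation~(\ref{eq:xS}) now gives $x_o^S\le B(k,\ell)$. For a broom with head $o$ every step is an equality.

If $S$ is not such a broom, one of three things happens. Some node of $S$ off the path is not a leaf of $o$, and the numerator of (\ref{eq:xS}) loses at least $c\mu/2$. Or some $v_t$ with $0<t<\ell$ has degree at least three, and (\ref{eq:handle}) gives $h_{v_t}\le2s_t/(2+\mu)$. Or $d_o\ge k+2$, and the average over the neighbors is at most $(ck+s_1)/(k+2)$, where $ck+s_1>0$ because $m\ge2$. In each case the loss is bounded below in terms of $m$ and $\mu$.

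\section{}
\label{app:count}

This appendix contains the two counting estimates. The first limits the number of unusual nodes near a given node.

\begin{lemma}
\label{lem:upper}
Let $z\ge1$, let $k,r\ge1$ and $n\ge0$ be integers, and let $s=1+k+nr\le N$. For $J\subset\mathbb R$, let $q(J)$ be the maximum over $t\le s$ of the probability that $Z+u\in J$ for some $u\in[0,s]$, where $Z\sim\mathrm{Bin}(N-t,z/N)$. Consider the event that a given node $o$ has $d_o\ge k$ and $d_o\in J_0$, and that at least $n$ other nodes within distance $r$ of $o$ have degrees in $J$. Its probability is at most
\begin{equation}
 \frac{(6z)^s}{(k-1)!}\,q(J_0)\,q(J)^n .
\end{equation}
\end{lemma}

\emph{Proof.} In a breadth first search tree from $o$, keep $k$ edges at $o$ and the paths to $n$ of the nodes in question. This is a tree on $t\le s$ nodes, with $n$ marked nodes, in which $o$ has degree at least $k$.

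There are at most $N^{t-1}/(t-1)!$ choices of its node set and $2^{t-1}$ choices of the marks. There are at most $t^{t-2}/(k-1)!$ choices of the tree, because $o$ occurs at least $k-1$ times in its Pr\"ufer code. The tree is present with probability $(z/N)^{t-1}$.

The numbers of edges from its nodes to the other $N-t$ nodes are independent binomial variables. They are independent of the edges of the tree and fall short of the degrees by at most $s$. This gives the factor $q(J_0)q(J)^n$. Finally, $t^{t-2}/(t-1)!\le e^{t-1}$ and $\sum_{t\le s}(2ez)^{t-1}\le(6z)^s$. \hfill$\square$

When $z\to\infty$ we take $r=\lceil2\ln z/\ln(1/c)\rceil$, so that $c^r\le z^{-2}$. For a sequence $\epsilon\to0$, to be specified, we call a node \emph{light} if its degree is at most $\epsilon z$. We write $L_o$ for the set of light nodes other than $o$ within distance $r$ of $o$. For $s=o(N)$, Chernoff's bound gives
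\begin{equation}
 q([0,\epsilon z])\le\epsilon^{-\epsilon z}e^{-(1-\epsilon)(1-s/N)z}=e^{-(1-o(1))z}.
 \label{eq:qlight}
\end{equation}

The second estimate shows that the optimal structures occur in $\cC$.

\begin{lemma}
\label{lem:lower}
(i) For every $z_0>1$ there is $\gamma>0$ with the following property. Let $z_0\le z=O(\ln N)$ and $m=k+\ell=O(\ln N)$. If $\Lambda=N(\gamma z)^me^{-mz}/m!\to\infty$, then whp $\cC$ contains at least $\Lambda$ disjoint $(k,\ell)$-brooms.

(ii) Let $z=(\ln N)/a$, and fix $k\ge0$ and $y>1$ with $k+I(y)<a$. Then whp $\cC$ contains at least $Ne^{-z[k+I(y)+o(1)]}$ nodes that have degree at least $yz$ and at least $k$ leaves.
\end{lemma}

\emph{Proof.} Set aside a set $W$ of nodes. In case (i) take $|W|=\lfloor\beta N\rfloor$, where $\beta>0$ and $(1-\beta)z_0>1$. In case (ii) take $|W|=\lfloor N/\ln N\rfloor$ and put $m=k+1$. Reveal the graph outside $W$, and let $U$ be its largest component. Whp $|U|\ge\beta'N$ for some $\beta'(z_0)>0$ in case (i), and $|U|\sim N$ in case (ii). Since the component of linear size is unique, whp $U\subset\cC$. We condition on the revealed graph.

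On each $m$-subset $S$ of $W$ fix a tree and a node $v_S$. In case (i) these are the broom and its node $v_{\ell-1}$. In case (ii) they are the star and its center. Let $A_S$ be the event that $S$ induces this tree, that all edges leaving $S$ join $v_S$ to $U$, and that their number is exactly one in case (i) and at least $yz$ in case (ii). In the two cases, respectively,
\begin{equation}
\begin{aligned}
 \Pr(A_S)&\ge(z/N)^{m-1}\beta'z\,(1-z/N)^{mN},\\
 \Pr(A_S)&\ge(z/N)^{k}e^{-z[k+I(y)+o(1)]}.
\end{aligned}
\end{equation}
The second line follows from Stirling's formula for a single binomial term.

Let $Q$ count the events that occur. In case (i), $\mathbb EQ\ge2\Lambda$ for $\gamma=\beta\beta'/8$ and large $N$. In case (ii), $\mathbb EQ\ge Ne^{-z[k+I(y)+o(1)]}$. In both cases $\mathbb EQ\to\infty$.

On $A_S$ the set $S$ is a component of the graph induced on $W$, so distinct overlapping sets give disjoint events. For disjoint $S$ and $S'$, the events share only the requirement that $m^2$ pairs are not edges. Then $\Pr(A_S\cap A_{S'})=(1-z/N)^{-m^2}\Pr(A_S)\Pr(A_{S'})$. Thus $\mathrm{Var}\,Q\le\mathbb EQ+o((\mathbb EQ)^2)$, and Chebyshev's inequality gives $Q\ge\mathbb EQ/2$ whp. \hfill$\square$

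\section{}
\label{app:log}

We prove Theorem~\ref{thm:log}. Take $\epsilon=z^{-1/2}$, so that light nodes have degree at most $\sqrt z$. All estimates hold whp, uniformly in $o\in\cC$.

\emph{Step 1: a local formula.} This step uses only that $z$ is of order $\ln N$. By Chernoff's bound, $\dmax=O(z)$. Fix $\delta\in(0,1/2]$ and call $j$ atypical if $|d_j-z|>\delta z$. Apply Lemma~\ref{lem:upper} with $k=1$, constant $n$, and $J$ the set of atypical degrees. Here $s=O(\ln z)$, $(6z)^s=e^{o(z)}$ and $q(J)\le e^{-\delta^2z/4}$ for large $N$. For a large enough constant $n(\delta)$ the bound is $o(1/N)$. So every ball of radius $r$ contains at most $n(\delta)$ atypical nodes.

First take $\delta=1/2$. By (\ref{eq:sumrule}), the typical nodes contribute $O(1)$ to $x_o$, and the nodes outside the ball around $o$ contribute $o(1)$. By (\ref{eq:gbounds}), the remaining nodes contribute $O(1)$. Hence all loads are $O(1)$.

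For $0\le R\le\infty$ put $e^{(R)}_{oj}=\sum_{t=1}^R(\bP^t)_{oj}$, and let $\bx^{(\infty)}=\bx$. From $\bP\bd=c\bd$ we get the identity
\begin{equation}
 x_o^{(R)}=1+\frac c\mu\frac{d_o}{\dav}+\sum_je^{(R)}_{oj}\Big(1-\frac{d_j}{\dav}\Big).
\end{equation}
Note that $0\le e^{(R)}_{oj}\le g_{oj}-\delta_{oj}$. The typical nodes contribute $O(\delta)$ to the sum, and the nodes outside the ball contribute $o(1)$. A node that is not light has $e^{(R)}_{oj}=O(z^{-1/2})$ by (\ref{eq:gbounds}), so the atypical nodes of this kind in the ball contribute $o(1)$. Since $\delta$ is arbitrary,
\begin{equation}
 x_o^{(R)}=1+\frac c\mu\frac{d_o}{z}+\sum_{j\in L_o\cup\{o\}}e^{(R)}_{oj}+o(1).
 \label{eq:local}
\end{equation}

\emph{Step 2: the costs.} For fixed $n$, $m$ and $y$, Lemma~\ref{lem:upper}, Eq.~(\ref{eq:qlight}) and Chernoff's bound give, for a given node $o$ of the ER graph,
\begin{equation}
\begin{aligned}
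 \Pr(d_o\ge yz,\ |L_o|\ge n)&\le e^{-z[n+I(y)-o(1)]},\\
 \Pr(o\text{ light},\ |L_o|\ge m-1)&\le e^{-z[m-o(1)]}.
\end{aligned}
\label{eq:costs}
\end{equation}
A union bound over the $e^{az}$ nodes shows that
\begin{equation}
 |L_o|\le a,\qquad d_o/z\le Y(a-|L_o|)+o(1),
 \label{eq:budget}
\end{equation}
and that every connected set of light nodes has at most $\fa$ elements. These sets induce trees, because the expected number of cycles of length at most $a$ through a light node is $O(z^a)e^{-(1-o(1))z}=o(1)$.

\emph{Step 3: nodes that are not light.} For these $g_{oo}=1+o(1)$ by (\ref{eq:gbounds}). Equations~(\ref{eq:hit}) and (\ref{eq:local}) give
\begin{equation}
 x_o=1+\frac c\mu\frac{d_o}{z}+\sum_{j\in L_o}h_j+o(1).
 \label{eq:heavy}
\end{equation}
By (\ref{eq:leaf}) and (\ref{eq:budget}), $x_o\le H_n(a)+o(1)$ with $n=|L_o|$. If $a$ is an integer, the value $n=a$ is never optimal, since $H_{a-1}(a)-H_a(a)=c(e-1)/\mu-c>0$. Thus $x_o\le H(a)+o(1)$.

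\emph{Step 4: light nodes.} Let $S$ be the maximal connected set of light nodes containing $o$. For $i\in S$,
\begin{equation}
 x_i=1+\sum_{j\in S}P_{ij}x_j+c\sum_{j\sim i,\ j\notin S}\frac{x_j}{d_j}.
\end{equation}
The last sum has at most $\sqrt z$ terms. All of them have $d_j>\sqrt z$, and all but $O(1)$ have $d_j\ge z/2$. So the sum is $O(z^{-1/2})$. As $|S|\le a$ and the entries of $(\bE-\bP_S)^{-1}$ are at most $1/\mu$, Lemma~\ref{lem:broom} gives
\begin{equation}
 x_o=x_o^S+o(1)\le B_{|S|}+o(1).
 \label{eq:light}
\end{equation}

\emph{Step 5: the limit and the bottlenecks.} Steps 3 and 4 give $1/p_c\le X(a)+o(1)$. Conversely, let $k<a$ and $1<y<Y(a-k)$. By (\ref{eq:local}), the nodes supplied by Lemma~\ref{lem:lower}(ii) satisfy
\begin{equation}
 x_o^{(R)}\ge1+ck+cy/\mu-o(1),\qquad 1\le R\le\infty .
 \label{eq:hublower}
\end{equation}
For $1\le m\le a$, Lemma~\ref{lem:lower}(i) has $\Lambda\ge(\gamma z)^m/m!\to\infty$. So the optimal broom with $m$ nodes occurs, and its head has load at least $B_m$. This proves (\ref{eq:main}).

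Suppose $H_k(a)$ is the only maximizer. A bottleneck is then not light and has $|L_o|=k$. Equation~(\ref{eq:heavy}) forces $d_o/z\to Y(a-k)$ and $h_j\to c$ for all $j\in L_o$. By (\ref{eq:leaf}), $L_o$ is exactly the set of leaves of $o$.

Suppose instead that $B_{\fa}>H(a)$, so that $m=\fa\ge2$. By Step 3, Eq.~(\ref{eq:light}) and the last part of Lemma~\ref{lem:broom}, every node that is not the head of a broom with $m$ nodes has load below $X(a)$ by at least a fixed constant. This proves (i).

\emph{Step 6: the truncated formulas.} Equation~(\ref{eq:budget}) and Lemma~\ref{lem:lower}(ii) with $k=0$ give $\dmax/z\to Y(a)$, so $1/p_c^{(0)}\to H_0(a)$. By (\ref{eq:local}), $x_o^{(R)}\le x_o+o(1)$. Together with (\ref{eq:hublower}), this gives $p_c^{(R)}/p_c\to1$ for $R\ge1$ when $B_{\fa}\le H(a)$.

In the opposite case, Step 5 leaves only the heads of brooms with $m=\fa$ nodes to consider. At such a head $(\bP^2)_{oo}\ge(c/m)^2$, so (\ref{eq:local}) gives
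\begin{equation}
 x_o-x_o^{(R)}\ge(c/m)^{2R+2}-o(1).
\end{equation}
This proves (ii).

\emph{Step 7: the order parameter.} Put $y_k=(\mu/c)(1/p-1-ck)$, and consider a node with $x_o>1/p$. If it is not light, then $d_o/z\ge y_n-o(1)$ with $n=|L_o|\le a$, by (\ref{eq:heavy}). If it is light, then $B_{|S|}>1/p$, by (\ref{eq:light}) and the assumption on $p$. By (\ref{eq:costs}), the continuity of $I$ and Markov's inequality, there are at most $Ne^{-z[\Phi(p)-o(1)]}$ such nodes. The loads are bounded, so (\ref{eq:sandwich}) gives the upper bound on $\eta$.

Since $1/p<X(a)$, the minimum in (\ref{eq:Phi}) is attained either by some $k+I(y_k)<a$ or by some $m\le a$. In the first case, use Lemma~\ref{lem:lower}(ii) and (\ref{eq:hublower}) with $y$ slightly above $\max\{y_k,1\}$. In the second case, use Lemma~\ref{lem:lower}(i). For every $\delta>0$ we obtain at least $Ne^{-z[\Phi(p)+\delta]}$ nodes at which $px_o-1$ exceeds a positive constant. Equation~(\ref{eq:sandwich}) completes the proof of (iii).

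\section{}
\label{app:low}

We prove Theorem~\ref{thm:low}. Note that $K\to\infty$ and $K(z+\ln K)\sim\ln N$. We use repeatedly that $\Pr(d_o\ge u)\le(ez/u)^u$ for $u\ge z$.

\emph{Step 1: a tail bound.} Define $x_o$ within the component of $o$, with $x_o=1$ if $o$ is isolated. We claim that for $k\to\infty$, $k=O(\ln N)$,
\begin{equation}
 \Pr(x_o\ge\kappa k)\le e^{-(1-o(1))k(z+\ln k)}.
 \label{eq:tail}
\end{equation}
Passing to subsequences, we may assume that $z$ is bounded or that $z\to\infty$. By (\ref{eq:degree}), $x_o\ge\kappa k$ implies $d_o\ge k-1/c$. This proves the claim for bounded $z$.

For $z\to\infty$, take $\epsilon=(\min\{z,\ln k\})^{-1/4}$. Then $\ln(\epsilon^2k/e)\sim\ln k$ and $\epsilon^2z\ln k\ge(z+\ln k)/(2\epsilon^2)$. Hence, for large $N$,
\begin{equation}
 \Pr(d_o>\epsilon^2zk)\le e^{-2k(z+\ln k)}.
 \label{eq:nobig}
\end{equation}
Suppose $d_o\le\epsilon^2zk$. By (\ref{eq:sumrule}), the nodes that are not light or lie beyond distance $r$ contribute at most $(d_o/\mu)[1/(\epsilon z)+c^r]=o(k)$ to $x_o$. Therefore
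\begin{equation}
 x_o=g_{oo}\sum_{j\in L_o}h_j+o(k)\le\kappa|L_o|+o(k).
 \label{eq:lightsum}
\end{equation}
So $x_o\ge\kappa k$ forces both $d_o$ and $|L_o|$ to be at least $(1-o(1))k$. Apply Lemma~\ref{lem:upper} with $J_0=\mathbb R$ and $J=[0,\epsilon z]$. Here $s=O(k\ln z)$, so $(6z)^s=e^{o(kz)}$. The factorial contributes $e^{-(1-o(1))k\ln k}$, and (\ref{eq:qlight}) contributes $e^{-(1-o(1))kz}$. This proves (\ref{eq:tail}).

\emph{Step 2: the critical load.} Fix $\delta\in(0,1)$. Equation~(\ref{eq:tail}) with $k=(1+\delta)K$ and a union bound give $\max_ix_i\le(1+\delta)\kappa K$ whp. For $(k,1)$-brooms with $k\to\infty$, Lemma~\ref{lem:lower}(i) has
\begin{equation}
 \Lambda=Ne^{-(1+o(1))k(z+\ln k)}.
 \label{eq:Lambda}
\end{equation}
This diverges for $k=\lfloor(1-\delta)K\rfloor$, and the heads have load at least $B(k,1)\sim\kappa k$. Equation~(\ref{eq:low}) follows.

\emph{Step 3: the bottlenecks.} Let $x_o=(1+o(1))\kappa K$. By (\ref{eq:degree}),
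\begin{equation}
 d_o-\mu^2f_o/2\ge(1-o(1))K.
 \label{eq:stab}
\end{equation}
Passing to subsequences, either $z=o(\ln\ln N)$ or $z/\ln\ln N$ is bounded away from zero. In the first case a union bound gives $\dmax\le(1+o(1))K$. Then (\ref{eq:stab}) gives $d_o\sim\dmax\sim K$ and $f_o=o(K)$.

Whenever $z\to\infty$, Eq.~(\ref{eq:nobig}) with $k=K$ shows that whp $\dmax\le\epsilon^2zK=o(zK)$, so (\ref{eq:lightsum}) holds at every node. In the second case, moreover, $Kz$ is of order $\ln N$. By Lemma~\ref{lem:upper}, the probability that $d_o\ge(1-o(1))K$ and $|L_o|\ge(1+\delta)K$ is at most
\begin{equation}
 e^{-(1-o(1))(\ln N+\delta Kz)}=o(1/N).
\end{equation}
Our node therefore has $|L_o|\le(1+o(1))K$.

The inequality in (\ref{eq:lightsum}) must then be asymptotically tight. It follows that $|L_o|\sim K$, that $g_{oo}\to1/(1-c^2)$, and, by (\ref{eq:leaf}), that all but $o(K)$ members of $L_o$ are leaves of $o$. Every leaf of $o$ belongs to $L_o$, so $d_o-f_o\sim K$. Finally, (\ref{eq:hit}) and (\ref{eq:leaf}) give
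\begin{equation}
 1/g_{oo}\ge1-c^2+c^2\mu f_o/(2d_o),
\end{equation}
so $f_o=o(d_o)$. This proves (i).

\emph{Step 4: the order parameter.} Put $k=1/(\kappa p)$. Then $k\to\infty$, $\ln k\sim\ln(1/p)$ and $\limsup k/K<1$. For small $\delta>0$, Lemma~\ref{lem:lower}(i) applies to the brooms with $\ell=1$ and $\lceil(1+\delta)k\rceil$ leaves, and each of their heads has $px_o-1\ge\delta/2$. Equations~(\ref{eq:sandwich}) and (\ref{eq:Lambda}) give the lower bound in (\ref{eq:etalow}).

For the upper bound, (\ref{eq:sandwich}) gives $\eta\le|\cC|^{-1}\sum_ix_i\mathbf 1[x_i>\kappa k]$. Since $x_o\le1+d_o/\mu$, H\"older's inequality gives, for every fixed $u>1$,
\begin{equation}
 \mathbb E\big(x_o\mathbf 1[x_o>\kappa k]\big)\le O(z)\Pr(x_o>\kappa k)^{1-1/u}.
\end{equation}
The factor $O(z)$ is $e^{o(kz)}$, and whp $|\cC|$ is of order $N$. As $u$ is arbitrary, Eq.~(\ref{eq:tail}) and Markov's inequality complete the proof of (ii).

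\end{document}
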